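\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LR}{\mathcal{Z}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hj}{\hat{\jmath}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}

\title[Efficient estimation without time stamps]{Efficient estimation of ergodic diffusions from nonsynchronous records without time stamps}
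\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The coordinates of an ergodic diffusion are sampled at high frequency by several recorders with independent clocks of unknown speeds, and only the ordered lists of values are kept. We show that, when the recorded coordinates are correlated, the loss of all time stamps does not slow down any rate of convergence. The lists can be synchronized from their values alone, with an error of a bounded number of ticks. The experiment is locally asymptotically normal, at rate $\sqrt n$ for the time scales and the diffusion parameter and at rate $\sqrt{nh}$ for the drift parameter, and we construct an efficient estimator. The drift is estimated as well as from a continuous record. The information for the other parameters is a subadditive limit, which for two scalar records is non-degenerate exactly when their correlation is not zero.
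\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a $d$-dimensional ergodic diffusion solving
\begin{equation}
dX_t=\sqrt h\,a(X_t,\alpha)\,dw_t+h\,b(X_t,\theta)\,dt,\qquad X_0=x_0,
\label{sde}
\end{equation}
where $\theta=(\alpha,\beta)$ is the parameter of interest and $h>0$ is an unknown time scale. The coordinates are shared among $r$ recorders, $X=(X^1,\dots,X^r)$. Each recorder samples its block at the ticks of its own clock and reports only the ordered list of the values it has seen. There are \emph{no time stamps}, so we do not know which entry of one list was taken close to a given entry of another. The first recorder makes $n$ observations, its mean gap is the unit of time, and the true time scale $h_0=h_{0,n}$ satisfies
\begin{equation}
nh_0\to\infty,\qquad nh_0^2(\log n)^q\to0\quad\text{for every }q>0.
\label{design}
\end{equation}

With one recorder and equal gaps this is the model of Eguchi and Masuda \cite{EM}. They showed that the stepsize need not be known: a profiled Gaussian quasi-likelihood estimates $(\log h,\alpha)$ at rate $\sqrt n$ and $\beta$ at rate $\sqrt{nh_0}$, the rates familiar from the case of known $h$ \cite{Gob02,Kes}. They noted that random sampling raises the same problem. They also expected their estimator to be efficient, but had no lower bound. Random sampling by a single clock is treated in \cite{AM,DG}. The theory for several clocks, from the Hayashi--Yoshida estimator \cite{HY} to the likelihood analysis of \cite{Ogi15,Ogi22,OY}, is built on the overlaps of the sampling intervals and so needs the time stamps. In \cite{HRY} the two time axes may differ, but only by one unknown constant.

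With several clocks and no stamps, the unknown time scale is no longer a single number. Even if their speeds are known, two independent clocks drift apart by about $\sqrt n$ ticks. Pairing the lists by rank is then meaningful only for increments over at least $\sqrt n$ ticks, and there are only $\sqrt n$ of those. The hidden offset behaves like a random walk, so the likelihood theory of ergodic hidden Markov models \cite{BR} does not apply either.

The purpose of this paper is to show that a regular parametric theory nevertheless survives, provided that the records are correlated.
\begin{itemize}
\item A rule that uses no model parameter synchronizes the lists. Its error, counted in ticks, has moments bounded in $n$ (Theorem \ref{thm:sync}).
\item All parameters, including the speeds of the clocks, can be estimated at the usual rates, with no logarithmic loss (Theorem \ref{thm:step}).
\item The experiment is locally asymptotically normal (LAN) with positive definite information, and there is an efficient estimator. The information for $\beta$ is that of a continuous record (Theorem \ref{thm:lan}, our main result).
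\item Correlation is needed: for two uncorrelated scalar records the information degenerates (Theorem \ref{thm:info}).
\end{itemize}

Comparing the signs of block sums is a device from trace reconstruction \cite{HPP}; a related score is used for the deletion channel in \cite{JP}. Bounded tracking error at every signal strength was predicted for a planted polymer model in \cite{KL}, on numerical and heuristic grounds. We use the sign test at all scales at once, so that the synchronization at a given place depends, with rapidly decaying exceptions, only on the nearby data. The likelihood is then handled without any filter stability. Fisher information is subadditive when records are glued together, and by Pythagoras' theorem this makes the score of a long record insensitive to its ends. This use of projections is reminiscent of \cite{Bar}. The passage from a larger experiment to the observed one follows the idea of \cite{LY88}, and the final one-step correction is Le Cam's \cite{LY00}.

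Section \ref{sec:est} describes the model, the synchronization and a stepwise estimator. Section \ref{sec:lan} states the results on information and efficiency. The proofs are in Section \ref{sec:proofs}, apart from a standard density estimate given in the appendix.

We write $v^{\otimes2}=vv^\top$, $A[B]=\tr(AB^\top)$ and $\pi(g)=\int g\,d\pi$, and $|\cdot|$ is the Euclidean norm. The positive constants $c$ and $C$ may change from line to line. A function is \emph{tempered} if it is smooth and it and all its derivatives have polynomial growth. A sequence of events is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$.

\section{Estimation without time stamps}\label{sec:est}

\subsection{Setup}

Recorder $\nu$ has ticks $0=T^\nu_0<T^\nu_1<\cdots$, and we write $t_i=T^1_i$ and $X(i)=X_{t_i}$. The gaps $t_i-t_{i-1}$ are i.i.d.\ with a known law that has mean one and an exponential moment; they may be constant. For $\nu\ge2$ the ticks form a Poisson process of unknown rate $\lambda_\nu$. The clocks and $w$ are independent. With $N^\nu(i)=\max\{j:T^\nu_j\le t_i\}$, the data are the $r$ lists
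\[
\mathbf D_n=\Big(\big(X^\nu_{T^\nu_j}\big)_{0\le j\le N^\nu(n)}\Big)_{1\le\nu\le r}.
\]
The parameters $\alpha$ and $\beta$ range over bounded convex domains $\Theta_\alpha$ and $\Theta_\beta$, and $\Theta=\Theta_\alpha\times\Theta_\beta$. The vector $\lambda=(\lambda_2,\dots,\lambda_r)$ ranges over a bounded open box $\Lambda$ with closure in $(0,\infty)^{r-1}$. True values carry the subscript $0$, and $\pr$ is the true law. Put $S=aa^\top$. For a $d\times d$ matrix $\Sigma$, let $\Sigma_{[\nu]}$ be the entry that pairs the first coordinate of block $1$ with the first coordinate of block $\nu$.

\begin{ass}[Smoothness and ellipticity]\label{A1}
The coefficients are smooth on a neighbourhood of $\R^d\times\overline\Theta$. On $\R^d\times\overline\Theta$, the function $a$ and all its derivatives are bounded, $\p_xb$ and all its derivatives are bounded, and $S$ is uniformly positive definite.
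\end{ass}

\begin{ass}[Stability]\label{A2}
The solution $Y$ of \eqref{sde} with $h=1$ and $\theta=\theta_0$ satisfies $\sup_t\E|Y_t|^q<\infty$ for all $q$. There is a probability measure $\pi$ such that $T^{-1}\int_0^Tg(Y_t)dt\to\pi(g)$ in probability for every continuous $g$ of polynomial growth.
\end{ass}

\begin{ass}[Correlation]\label{A3}
For each $\nu\ge2$ we have $\inf_{x,\alpha}|S_{[\nu]}(x,\alpha)|>0$.
\end{ass}

\begin{ass}[Identifiability]\label{A4}
\textup{(i)} If $\kappa S(\cdot,\alpha)=S(\cdot,\alpha_0)$ $\pi$-a.e.\ for some $\kappa>0$ and $\alpha\in\overline\Theta_\alpha$, then $\alpha=\alpha_0$. The functions $S(\cdot,\alpha_0)$ and $\p_{\alpha_j}S(\cdot,\alpha_0)$ are linearly independent in $L^2(\pi)$.

\textup{(ii)} If $b(\cdot,\alpha_0,\beta)=b(\cdot,\theta_0)$ $\pi$-a.e.\ for some $\beta\in\overline\Theta_\beta$, then $\beta=\beta_0$. The matrix
\[
\Gamma_2=\int\p_\beta b(x,\theta_0)^\top S^{-1}(x,\alpha_0)\,\p_\beta b(x,\theta_0)\,\pi(dx)
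\]
is positive definite.
\end{ass}

The correlation in Assumption \ref{A3} may be arbitrarily weak. As in \cite{EM}, Assumption \ref{A4}(i) excludes a multiplicative parameter, which could not be told apart from $h$.

\subsection{Data driven synchronization}

Fix $\nu\ge2$, and let $\mathsf x_i$ and $\mathsf y_j$ be the first coordinates of $X^1_{t_i}$ and $X^\nu_{T^\nu_j}$. For positive integers $m$ and $m'$ put
\[
R_{m,m'}(i,j)=\sum_{p=1}^m\sgn\big(\mathsf x_{i+pm^2}-\mathsf x_{i+(p-1)m^2}\big)\,\sgn\big(\mathsf y_{j+pm'}-\mathsf y_{j+(p-1)m'}\big).
\]
We say that $j$ \emph{matches} $i$ at scale $m$ if $|R_{m,m'}(i,j)|\ge m^{3/4}$ for some $m'\le m^3$ for which the required entries exist. Let $F_M(i,j)$ be the largest $m\le M$ at which $j$ does not match $i$, or $0$ if there is none. Put
\[
M_n=\lceil(\log n)^9\rceil,\qquad L=M_n^5.
\]
For $L\le i\le n-L$, let $\hj^\nu(i)$ be the smallest minimizer of $F_{M_n}(i,\cdot)$ over the whole $\nu$th list.

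\begin{thm}\label{thm:sync}
Under Assumptions \ref{A1}--\ref{A3}, for every $q>0$ and $\nu\ge2$,
\[
\limsup_{n\to\infty}\ \max_{L\le i\le n-L}\E\,|\hj^\nu(i)-N^\nu(i)|^q<\infty.
\]
\end{thm}

We denote by $\hat X(i)$ the observable vector whose first block is $X^1_{t_i}$ and whose $\nu$th block is entry number $\hj^\nu(i)$ of the $\nu$th list.

\subsection{Stepwise estimation}

An error of a few ticks biases realized covariances, and sampling sparsely to remove this bias would cost the rate $\sqrt n$. We compute the bias instead.

For $\vt=(\lambda,\Sigma)$ with positive rates and positive definite $\Sigma$, the \emph{tangent model} $Q_\vt$ replaces $X$ by a Brownian motion $Z$ with covariance $\Sigma$. In this model $Z$ and the clocks are extended to the whole line, with $t_0=0$ and with stationary Poisson clocks for $\nu\ge2$. Let $\V$ be the set of those $\vt$ for which $\Sigma_{[\nu]}\ne0$ for all $\nu\ge2$. Lemma \ref{lem:local} below shows that, for $\vt\in\V$, the smallest minimizer of $F_M(i,\cdot)$ over $|j-N^\nu(i)|\le M^4$ stops changing as $M\to\infty$. Let $\hat Z(i)$ be the resulting synchronized vector, and put
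\[
G_\ell(\vt)=\frac1\ell\,E_\vt\big[(\hat Z(\ell)-\hat Z(0))^{\otimes2}\big].
\]
This function does not involve $a$ or $b$, and it is homogeneous of degree one in $\Sigma$.

Let $\mathcal S$ be the closed convex hull of the range of $S$. Each $S_{[\nu]}$ has constant sign, so $\overline\Lambda\times\mathcal S$ is a compact subset of $\V$. By Lemma \ref{lem:smooth} we can fix $\ell$ such that, in operator norm,
\begin{equation}
\|\p_\Sigma G_\ell-\mathrm{id}\|\le1/2\quad\text{on }\overline\Lambda\times\mathcal S.
\label{Gid}
\end{equation}
Write $\A_k=\{i\in k\mathbb Z:L\le i\le n-L-k\}$ and $\Delta^k_i\hat X=\hat X(i+k)-\hat X(i)$, and let $k_n=\lfloor n^{1/4}\rfloor$. Let $\tilde\lambda$ be the point of $\overline\Lambda$ nearest to $(N^\nu(n)/n)_{\nu\ge2}$, and define in turn
\begin{align}
(\tilde h,\tilde\alpha)&\in\mathop{\rm argmin}_{h\ge0,\ \alpha\in\overline\Theta_\alpha}\ \sum_{i\in\A_\ell}\Big|(\Delta^\ell_i\hat X)^{\otimes2}-\ell h\,G_\ell\big(\tilde\lambda,S(\hat X(i),\alpha)\big)\Big|^2,\label{step1}\\
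\tilde\beta&\in\mathop{\rm argmin}_{\beta\in\overline\Theta_\beta}\ \sum_{i\in\A_{k_n}}S^{-1}(\hat X(i),\tilde\alpha)\Big[\big(\Delta^{k_n}_i\hat X-k_n\tilde h\,b(\hat X(i),\tilde\alpha,\beta)\big)^{\otimes2}\Big].\label{step2}
\end{align}

\begin{thm}\label{thm:step}
Under Assumptions \ref{A1}--\ref{A4},
\[
\sqrt n\,\big(\tilde h/h_0-1,\ \tilde\lambda-\lambda_0,\ \tilde\alpha-\alpha_0\big)=O_p(1),\qquad\sqrt{n\tilde h}\,(\tilde\beta-\beta_0)\cil N(0,\Gamma_2^{-1}).
\]
\end{thm}

\section{Local asymptotic normality and efficiency}\label{sec:lan}

In the tangent model, the \emph{record} $D_{i,i'}$ consists of $r$ ordered lists. The $\nu$th list contains the increments of $Z^\nu$ over the intervals into which clock $\nu$ divides $(t_i,t_{i'})$. No times are included. Let $J_\ell(\vt)$ be the Fisher information of $D_{0,\ell}$ for $\vt$.

\begin{thm}\label{thm:info}
The limit $\I(\vt)=\lim_{\ell\to\infty}J_\ell(\vt)/\ell$ exists, and $\I\le J_\ell/\ell$ for every $\ell$. It is positive definite for every $\vt\in\V$. If $d=r=2$, then $\I(\vt)$ is positive definite if and only if $\Sigma_{12}\ne0$.
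\end{thm}

Let $\phi=(\log h,\lambda,\alpha,\beta)$, and let $\mathbb L_n(\phi)$ be the log-likelihood of $\mathbf D_n$. Let $A_n(h)$ be the diagonal matrix with entries $\sqrt n$ for $(\log h,\lambda,\alpha)$ and $\sqrt{nh}$ for $\beta$, and write $A_n=A_n(h_0)$. For $u=(u_h,u_\lambda,u_\alpha,u_\beta)$ put
\begin{gather*}
\vt(x)=(\lambda_0,S(x,\alpha_0)),\qquad\dot\vt(x)u=\big(u_\lambda,\ u_hS(x,\alpha_0)+\p_\alpha S(x,\alpha_0)[u_\alpha]\big),\\
\Gamma[u^{\otimes2}]=\int\I(\vt(x))\big[(\dot\vt(x)u)^{\otimes2}\big]\,\pi(dx)+\Gamma_2[u_\beta^{\otimes2}].
\end{gather*}

\begin{thm}\label{thm:lan}
Under Assumptions \ref{A1}--\ref{A4}, the matrix $\Gamma$ is positive definite and the following hold.
\begin{enumerate}
\item There are random vectors $\Delta_n\cil N(0,\Gamma)$ such that, for every bounded sequence $(u_n)$,
\begin{equation}
\mathbb L_n(\phi_0+A_n^{-1}u_n)-\mathbb L_n(\phi_0)=u_n^\top\Delta_n-\tfrac12\Gamma[u_n^{\otimes2}]+o_p(1).
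\label{lan}
\end{equation}
\item There is an estimator $\hat\phi_n$, computed from $\mathbf D_n$ with no knowledge of $h_0$, such that
\[
A_n(\hat\phi_n-\phi_0)=\Gamma^{-1}\Delta_n+o_p(1)\cil N(0,\Gamma^{-1}).
\]
It is therefore regular and attains the bound of the H\'ajek--Le Cam convolution theorem.
\end{enumerate}
\end{thm}

\begin{rem}
The matrix $\Gamma$ is block diagonal, and $\Gamma_2$ is the information for $\beta$ when the whole path is observed and $(h,\alpha)$ is known. Time stamps thus have no first order value for the drift, and $\tilde\beta$ already has the optimal limit law.
\end{rem}

\begin{rem}
For $r=1$ and equal gaps, $\I(\Sigma)[\dot\Sigma^{\otimes2}]=\frac12\tr\{(\Sigma^{-1}\dot\Sigma)^2\}$. Block inversion then shows that $\Gamma^{-1}$ is the asymptotic covariance $\Sigma(\theta_0)$ of the estimator in \cite{EM}. This simplest case of Theorem \ref{thm:lan} gives the lower bound expected there, under our stronger smoothness and sampling conditions.
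\end{rem}

\begin{rem}
These results are asymptotic. The exponents in the matching rule were chosen to shorten the proofs and are far too large for practical use. The estimator $\hat\phi_n$ needs the exact likelihood at finitely many points, and we know no closed form for $\I$ when $r\ge2$. Correlations that vanish on part of the state space are not treated.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Put $\ep_n=\sqrt{h_0}$, so that $n^{-1/2}\le\ep_n\le n^{-1/4}$ for large $n$. In the diffusion model let $Z=(X-x_0)/\ep_n$. In either model, the \emph{unit} $U_i$ consists of the gap $t_i-t_{i-1}$, the relative positions and labels of all ticks in $(t_{i-1},t_i)$, and the increments of the whole vector $Z$ over the resulting subintervals. Under $Q_\vt$ the units are i.i.d. Let $\F_i=\sigma(U_1,\dots,U_i)$.

For $v=(x,\ep,\kappa,\lambda,\theta)$ with $\ep\in\R$ and $\kappa\in[1/2,2]$, let $P_v$ be the law of the units when
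\begin{equation}
dZ_t=\sqrt\kappa\,a(x+\ep Z_t,\alpha)\,dw_t+\kappa\ep\,b(x+\ep Z_t,\theta)\,dt,\qquad Z_0=0.
\label{resc}
\end{equation}
If $h=\kappa h_0$, then given $\F_i$ the later units have law $P_v$ with $x=X(i)$ and $\ep=\ep_n$. We write $P_{x,\ep}$ and $E_{x,\ep}$ when $(\kappa,\lambda,\theta)=(1,\lambda_0,\theta_0)$. Then $P_{x,0}=Q_{\vt(x)}$, and the reflection $Z\mapsto-Z$ takes $P_{x,\ep}$ to $P_{x,-\ep}$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:dens}
Under $P_v$, the vector $(U_1,\dots,U_K)$ has a positive density $p_v$, smooth in $v$, with respect to a fixed measure. For all $k$ and $q$ there are $c,C>0$ such that, if $K\ep^2\le c$,
\[
E_v\big|\p_v^kp_v/p_v\big|^q+E_v\sup_{t\le t_K}|Z_t|^q\le CK^C(1+|x|)^C.
\]
The same is true for the density of any function of $(U_1,\dots,U_K)$.
\end{lem}

A function of $x$ is $O^*(a_n)$ if it is bounded by $Ca_n(\log n)^C(1+|x|)^C$. A family of random variables is $O^*(a_n)$ if, for each $q$, their $L^q$ norms are uniformly bounded by $Ca_n(\log n)^C$. By \eqref{design}, a sum of $n$ terms $O^*(h_0)$ is $o(\sqrt n)$.

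We use Lemma \ref{lem:dens} for $K=O(L)$ in two ways. First, let $H(U_1,\dots,U_K;x,\ep)$ be smooth in $(x,\ep)$, and suppose that it and its derivatives are bounded by fixed polynomials in $|x|$ and $\sup_{t\le t_K}|Z_t|$. Then
\begin{equation}
\p^k_{(x,\ep)}E_{x,\ep}H=O^*(1)\qquad(|\ep|\le\ep_n).
\label{C1}
\end{equation}
No regularity in the units is needed. Second, H\"older's inequality gives $\p_\ep\{P_{x,\ep}(B)^{1/q}\}=O^*(1)$ for every event $B$ and every $q\ge1$. Hence, if $B$ depends on $O(L)$ consecutive units,
\begin{equation}
\pr(B)\le C_q\Big(\sup_xQ_{\vt(x)}(B)+n^{-q}\Big)\qquad\text{for every }q.
\label{C2}
\end{equation}

Finally, if $kh_0\to0$ and $g$ is continuous with polynomial growth, then
\begin{equation}
\frac kn\sum_{i\in\A_k}g(X(i))\to\pi(g)\quad\text{in }L^1.
\label{lln}
\end{equation}
Indeed, replacing the weight $k$ by $t_{i+k}-t_i$ changes the left side by a martingale of order $n^{-1/2}$. The result is a Riemann sum of vanishing mesh for the time average in Assumption \ref{A2}, and the moment bounds give uniform integrability. The same limit holds if $X(i)$ is changed by $O^*(\ep_n)$.

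\subsection{Proof of Theorem \ref{thm:sync}}

We fix $\nu\ge2$ and omit it. Consider the following events at scale $m$:
\begin{itemize}
\item[(a$_m$)] $N(i+m^3)-N(i)\le m^4$, and $|N(i\pm m^5)-N(i)|>2(m+1)^4$ for both signs;
\item[(b$_m$)] every $j$ with $|j-N(i)|\le m$ matches $i$ at scale $m$;
\item[(c$_m$)] no $j$ with $m^4<|j-N(i)|\le(m+1)^4$ matches $i$ at scale $m$.
\end{itemize}
We define a local version of the rule. On (a$_M$), let $\hj_M(i)$ be the smallest minimizer of $F_M(i,\cdot)$ over $|j-N(i)|\le M^4$, and let $\hat T_M(i)=T_{\hj_M(i)}$. Otherwise put $\hj_M(i)=N(i)$ and $\hat T_M(i)=t_i$. For the first recorder put $\hat T^1_M(i)=t_i$. Let
\[
\omega_M(i)=\big(Z^\nu_{\hat T^\nu_M(i)}-Z^\nu_{t_i}\big)_{\nu\le r}.
\]
Then $\hj_M(i)-N(i)$, $\hat T_M(i)-t_i$ and $\omega_M(i)$ are fixed functions of $U_{i-M^5+1},\dots,U_{i+M^5}$. Under $Z\mapsto-Z$ the first two are unchanged and the third changes sign.

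\begin{lem}\label{lem:local}
Under $Q_\vt$, uniformly on compact subsets of $\V$, the time $\hat T_M(i)$ is eventually equal to a limit $\hat T_\infty(i)$, and
\begin{equation}
Q_\vt\big(\hat T_M(i)\ne\hat T_\infty(i)\big)\le Ce^{-cM^{1/8}},\qquad Q_\vt\big(|\hj_M(i)-N(i)|>k\big)\le Ce^{-ck^{1/32}}.
\label{tails}
\end{equation}
All moments of $\omega_M(i)$ are bounded uniformly in $M\le\infty$.
\end{lem}

\begin{proof}
We first show that (a$_m$), (b$_m$) and (c$_m$) hold outside an event of probability $Ce^{-c\sqrt m}$. We may assume that $m$ is large. For (a$_m$) this follows from Bernstein's inequality.

For (b$_m$) take $m'=\lceil\lambda_\nu m^2\rceil\le m^3$. Apply Bernstein's inequality to sums of $O(m^3)$ gaps. Outside an event of probability $Ce^{-cm}$, both $t_{i+pm^2}$ and $T_{j+pm'}$ are within $m^2/10$ of $t_i+pm^2$, for all $0\le p\le m$ and $|j-N(i)|\le m$. Condition on such clocks, and let $\rho\ne0$ be the correlation of the two coordinates. The two increments in each term of $R_{m,m'}(i,j)$ have a correlation $\rho'$ with $\rho'/\rho\ge2/3$, and the term has mean $\frac2\pi\arcsin\rho'$. Terms whose indices $p$ have the same parity are independent. By Hoeffding's inequality, $|R_{m,m'}(i,j)|\ge cm$ outside an event of probability $Ce^{-cm}$.

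For (c$_m$), condition on clocks satisfying (a$_m$). If $|j-N(i)|>m^4$, the stretches $(t_i,t_{i+m^3})$ and $(T_j,T_{j+mm'})$ are disjoint. Then $R_{m,m'}(i,j)$ is a sum of $m$ independent symmetric signs, and $|R_{m,m'}(i,j)|\ge m^{3/4}$ has probability at most $2e^{-\sqrt m/2}$. There are only polynomially many pairs $(j,m')$ to consider, which proves the claim.

Suppose now that the three events hold for all $m\ge m_0$, and let $M\ge m_0^4$. We have $F_M(i,N(i))<m_0$. If $m_0^4<|j-N(i)|\le M^4$, then (c$_m$) applies to $j$ for some $m\in[m_0,M)$, so $F_M(i,j)\ge m_0$. All minimizers therefore satisfy $|j-N(i)|\le m_0^4$. Every $j$ in this range matches $i$ at all scales $m\ge m_0^4$, so $F_M(i,j)$ does not depend on $M$. Hence $\hj_M(i)$ is the same for all $M\ge m_0^4$, and it lies within $m_0^4$ of $N(i)$.

Taking $m_0=\lfloor M^{1/4}\rfloor$ gives the first bound. The second is trivial for $k\ge M^4$. Otherwise take $m_0=\lfloor(k\wedge M)^{1/4}\rfloor$ and note that $k\wedge M\ge k^{1/4}$. The second bound gives bounded moments for $\hat T_M(i)-t_i$. Splitting according to the integer part of this variable, and using the Cauchy--Schwarz and Doob inequalities, gives bounded moments for $\omega_M(i)$.
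\end{proof}

\begin{lem}\label{lem:global}
Outside a negligible event, $T_{\hj(i)}=\hat T_{M_n}(i)$ for all $L\le i\le n-L$. This holds under $\pr$, and also under $Q_\vt$, $\vt\in\V$, when the rule is applied to the values of $Z$ recorded on $[0,t_n]$.
\end{lem}

\begin{proof}
Let $M=M_n$. The intersection of (a$_M$) and (b$_M$) depends on $2L$ units. By the previous proof and \eqref{C2}, it holds for all $i$ outside a negligible event. On it, the entries needed by the local rule exist and $F_M(i,N(i))<M$. It remains to show that no $j$ with $|j-N(i)|>M^4$ matches $i$ at scale $M$, since then $F_M(i,j)=M$ for all such $j$.

Condition on the clocks. The two stretches are disjoint, so the signs of the earlier one are known when the later one begins. By \eqref{onestep} in the appendix, the sign of an increment over a time $s$, started from the state $y$, has mean at most $C\ep_n\sqrt s\,(1+|y|)^C$ in modulus. Under $Q_\vt$ this mean is zero. Thus $R_{M,m'}(i,j)$ is a martingale with $M$ bounded increments plus a term $O^*(\ep_n)$. By the inequalities of Azuma and Markov, the event $|R_{M,m'}(i,j)|\ge M^{3/4}$ is negligible, uniformly in $(i,j,m')$. Since $N(n)\le n^2$ outside a negligible event, a union bound finishes the proof.
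\end{proof}

By \eqref{C2} and \eqref{tails}, $\pr(|\hj_{M_n}(i)-N(i)|>k)\le Ce^{-ck^{1/32}}+C/n$, and this probability vanishes for $k\ge M_n^4$. On the negligible event of Lemma \ref{lem:global} we use $|\hj(i)-N(i)|\le N(n)$. This proves Theorem \ref{thm:sync}. \qed

\medskip

The remaining assertions about the diffusion are unaffected by negligible events. From now on we therefore take $\hat X(i)=X(i)+\ep_n\omega_{M_n}(i)$. By Lemma \ref{lem:dens}, $\omega_{M_n}(i)=O^*(1)$.

\subsection{Proof of Theorem \ref{thm:step}}

\subsubsection{Sums of synchronized statistics}

Here $\ell$ is any fixed positive integer. Let $\hat D_{i,i'}$ be the record whose $\nu$th list is taken over $(\hat T^\nu_M(i),\hat T^\nu_M(i'))$ instead of $(t_i,t_{i'})$. If one of these intervals is empty, $\hat D_{i,i'}$ is a dummy symbol. We use $M=M_n$ in the diffusion model and, unless stated otherwise, $M=\infty$ in the tangent model.

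A \emph{basic statistic} $\Psi$ is a bounded measurable function of $D_{0,\ell}$ or of $\hat D_{0,\ell}$, or an entry of $(Z_{t_\ell}+\omega_M(\ell)-\omega_M(0))^{\otimes2}$. Its version $\Psi_M$ depends on at most $\ell+2M^5$ units. By Lemma \ref{lem:local}, locally uniformly on $\V$,
\begin{equation}
\|\Psi_M-\Psi_\infty\|_{L^q(Q_\vt)}\le Ce^{-cM^{1/8}}.
\label{ql}
\end{equation}

\begin{lem}\label{lem:smooth}
For a basic statistic, $E_\vt\Psi_M\to E_\vt\Psi_\infty$ with all derivatives, locally uniformly on $\V$. Moreover $\p_\vt\{G_\ell(\vt)-\Sigma\}=O(1/\ell)$ locally uniformly on $\V$.
\end{lem}

\begin{proof}
If $H$ depends on $K$ units, differentiating their Poisson and Gaussian likelihood gives $|\p_\vt^kE_\vt H|\le CK^k\|H\|_{L^2(Q_\vt)}$. For $H=\Psi_{M+1}-\Psi_M$ these bounds are summable by \eqref{ql}, which proves the first claim.

Since $E_\vt Z_{t_\ell}^{\otimes2}=\ell\Sigma$, the matrix $\ell(G_\ell-\Sigma)$ is a signed sum of terms $E_\vt[\omega_\infty(i)\omega_\infty(i')^\top]$ and $E_\vt[\omega_\infty(i)Z_{t_\ell}^\top]$ and their transposes, with $i,i'\in\{0,\ell\}$. Write $\omega_\infty=\sum_{M\ge1}(\omega_M-\omega_{M-1})$ with $\omega_0=0$. The $M$th summand depends on $2M^5$ units and has $L^4$ norm at most $Ce^{-cM^{1/8}}$. The increments of $Z$ over all other units are centred and independent of it, so they can be dropped from $Z_{t_\ell}$. The bound above now applies term by term, and the sum is bounded uniformly in $\ell$.
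\end{proof}

Let $\Phi=\sum_jf_j(Y_j)\Psi^{(j)}$ be a finite sum, where the $f_j$ are tempered, the $\Psi^{(j)}$ are basic, and each $Y_j$ is $X(0)$ or $\hat X(0)$. Let $\Phi_i$ be its shift by $i$ units in the diffusion model. Let $\Phi^x_i$ be the corresponding variable in the tangent model, with every $Y_j$ replaced by $x$. Put
\[
\gamma_i(x)=E_{\vt(x)}[\Phi^x_0\Phi^x_i],\qquad V(x)=\sum_{i\in\ell\mathbb Z}|\gamma_i(x)|.
\]

\begin{lem}\label{lem:sum}
Suppose that $E_{\vt(x)}\Phi^x_0=0$ for all $x$. Then $\pi(V)<\infty$, and there are non-random functions $\varrho_n$ such that
\[
\limsup_{n\to\infty}\frac1n\,\E\Big|\sum_{i\in\A_\ell}\big\{\Phi_i-\varrho_n(\hat X(i))\big\}\Big|^2\le\frac{\pi(V)}\ell.
\]
If every $\Psi^{(j)}$ is even under $Z\mapsto-Z$, we can take $\varrho_n=0$.
\end{lem}

\begin{proof}
The variable $\Phi_i$ is a function of $X(i-L)$, of $\ep_n$ and of the next $2L+\ell$ units, of the kind allowed in \eqref{C1}. Hence $\E(\Phi_i\mid\F_{i-L})=g_n(X(i-L),\ep_n)$, where all derivatives of $g_n(x,\ep)$ are $O^*(1)$. By \eqref{ql} and the choice of $M_n$, we have $g_n(x,0)=O^*(h_0)$.

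Put $\varrho_n(x)=g_n(x,\ep_n)-g_n(x,0)$. Both $\varrho_n$ and $\p_x\varrho_n$ are $O^*(\ep_n)$, and so is $\hat X(i)-X(i-L)$. Therefore
\[
\E(\Phi_i\mid\F_{i-L})=\varrho_n(\hat X(i))+O^*(h_0).
\]
In the even case, the substitution $(Z,\ep)\mapsto(-Z,-\ep)$ leaves $\Phi_i$ unchanged. Then $g_n$ is even in $\ep$, and $\varrho_n$ is itself $O^*(h_0)$. In both cases it suffices to bound the sum of $\bar\Phi_i=\Phi_i-\E(\Phi_i\mid\F_{i-L})$.

If $i'-i\ge2L+\ell$, then $\E\bar\Phi_i\bar\Phi_{i'}=0$. For the other $O(nL)$ pairs $i\le i'$, apply \eqref{C1} to $\Phi_i\Phi_{i'}$ and use \eqref{ql} to get
\[
\E\bar\Phi_i\bar\Phi_{i'}=\E\,\gamma_{i'-i}(X(i-L))+O^*(\ep_n).
\]
Thus $\E|\sum_i\bar\Phi_i|^2\le\sum_i\E V(X(i-L))+o(n)$. In the tangent model, the level $M$ versions of $\Phi^x_0$ and $\Phi^x_i$ are independent when $2M^5\le i-\ell$. So \eqref{ql} gives
\begin{equation}
|\gamma_i(x)|\le C(1+|x|)^Ce^{-c(i-\ell)^{1/40}}\qquad(i>\ell).
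\label{cov}
\end{equation}
Each $\gamma_i$ is continuous by \eqref{ql}. Hence $V$ is continuous with polynomial growth, and \eqref{lln} completes the proof.
\end{proof}

\subsubsection{Time scales and diffusion parameter}

Clearly $\tilde\lambda-\lambda_0=O_p(n^{-1/2})$. Take $\ell$ as in \eqref{Gid}, write $h=\kappa h_0$, and put
\[
g(x;\kappa,\lambda,\alpha)=\kappa\,G_\ell(\lambda,S(x,\alpha)),\qquad g_0=g(\cdot\,;1,\lambda_0,\alpha_0),\qquad e_i=\frac{(\Delta^\ell_i\hat X)^{\otimes2}}{\ell h_0}-g_0(\hat X(i)).
\]
By \eqref{C1} and Lemma \ref{lem:local}, $\E|e_i|^2$ is bounded. By the even case of Lemma \ref{lem:sum},
\begin{equation}
\sum_{i\in\A_\ell}f(\hat X(i))\,e_i=O_p(\sqrt n)\qquad\text{for every tempered }f.
\label{res}
\end{equation}
The contrast \eqref{step1} is proportional to $\frac\ell n\sum_i|e_i+g_0(\hat X(i))-g(\hat X(i);\kappa,\tilde\lambda,\alpha)|^2$. Homogeneity and \eqref{Gid} give $|G_\ell|\ge|\Sigma|/2$, so $\tilde h/h_0$ is tight.

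Subtract $\frac\ell n\sum_i|e_i|^2$ from the contrast. By \eqref{lln}, \eqref{res} and equicontinuity in $(\kappa,\lambda,\alpha)$, what remains converges in probability, locally uniformly and with two derivatives, to $\pi(|g(\cdot\,;\kappa,\lambda_0,\alpha)-g_0|^2)$. By homogeneity, \eqref{Gid} holds on the convex cone generated by $\mathcal S$. On this cone $G_\ell(\lambda_0,\cdot)$ is therefore injective, with invertible derivative. Assumption \ref{A4}(i) now shows that the limit vanishes only at $(1,\alpha_0)$ and has a positive definite Hessian there. By \eqref{res}, the gradient of the contrast at $(1,\alpha_0)$ is $O_p(n^{-1/2})$. Consistency and the rate $\sqrt n$ follow.

\subsubsection{Drift parameter}

Put $k=k_n$, $\delta=kh_0$, $T=nh_0$ and $\omega=\omega_{M_n}$. All sums are over $\A_k$. We claim that, for tempered $f:\R^d\to\R^d$ and in every $L^q$,
\begin{equation}
\sum f(\hat X(i))^\top\big\{\Delta^k_i\hat X-\delta\,b(\hat X(i),\theta_0)\big\}=\sum f(X(i))^\top\big\{\Delta^k_iX-\E(\Delta^k_iX\mid\F_i)\big\}+o(\sqrt T).
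\label{drift}
\end{equation}
Since $\E(\Delta^k_iX\mid\F_i)=\delta\,b(X(i),\theta_0)+O^*(\delta^2)$, the centring terms on the two sides differ in total by $O^*(T\delta+T\ep_n)$. By Taylor's formula and summation by parts, the other terms differ by
\[
\ep_n\sum\{\p_xf(X(i))\,\omega(i)\}^\top\{X(i+k)-X(i+L)\}-\ep_n\sum\{f(X(i-L))-f(X(i-k))\}^\top\omega(i)
\]
plus $O^*(T/k+\ep_n)$. Each summand, with its factor $\ep_n$, is $O^*(\ep_n\sqrt\delta)$. In the first sum its conditional mean given $\F_{i+L}$ is $O^*(\ep_n\delta)$. In the second its conditional mean given $\F_{i-L}$ is $O^*(h_0)$ by \eqref{C1}, because $\omega(i)$ is odd and hence centred in the tangent model. After these means are removed, Burkholder's inequality bounds both sums by $O^*(\ep_n\sqrt T)$. The total error, divided by $\sqrt T$, is
\[
O^*\big((nh_0^2)^{3/4}+(nh_0^2)^{1/2}+(nh_0^2)^{1/4}+\ep_n\big),
\]
which tends to zero by \eqref{design}. This proves \eqref{drift}.

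The martingale in \eqref{drift} is $O(\sqrt T)$ in every $L^q$. These bounds are uniform when $f$ ranges over $(S^{-1}b)(\cdot,\theta)$ and its $\theta$-derivatives of any fixed order. By Sobolev's inequality, the left side of \eqref{drift} is $O_p(\sqrt T)$ uniformly in $\theta$ for these functions.

Divide the contrast \eqref{step2} by $2\delta T$ and subtract its value at $\beta_0$. The result converges, uniformly and with two derivatives, to
\[
\tfrac12\pi\big(S^{-1}(\cdot,\alpha_0)[(b(\cdot,\alpha_0,\beta)-b(\cdot,\theta_0))^{\otimes2}]\big).
\]
This function has its only zero at $\beta_0$, with Hessian $\Gamma_2$. Replacing $(\tilde h,\tilde\alpha)$ by $(h_0,\alpha_0)$ changes the gradient at $\beta_0$ by $O_p(n^{-1/2})=o_p(T^{-1/2})$. After this replacement, the gradient is $-1/T$ times the left side of \eqref{drift} for $f=S^{-1}\p_\beta b$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $\sqrt T$ times the gradient tends in law to $N(0,\Gamma_2)$. The theorem follows. \qed

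\subsection{Proof of Theorem \ref{thm:info}}

\subsubsection{Subadditivity}

Records can be glued: $D_{i,i''}=D_{i,i'}\circ D_{i',i''}$. The operation $\circ$ concatenates the lists and, for $\nu\ge2$, replaces the two entries at the junction by their sum. Given the clocks, a record is a non-degenerate Gaussian vector. Hence the law of $D_{0,k}$ is equivalent to Lebesgue measure on the space of \emph{records of length $k$}, namely those whose first list has $k$ entries and whose other lists are non-empty.

Let $\zeta_i$ be the score of $U_i$. The score of $D_{0,\ell}$ is $s_\ell(D_{0,\ell})=E_\vt(\zeta_1+\dots+\zeta_\ell\mid D_{0,\ell})$, so that
\begin{equation}
E_\vt|s_\ell|^4\le C\ell^2.
\label{four}
\end{equation}
By the tower property, $s_{k+l}(D_{0,k+l})$ is the conditional expectation of $s_k(D_{0,k})+s_l(D_{k,k+l})$. Thus $J_{k+l}\le J_k+J_l$. Fekete's lemma, applied to each quadratic form, gives the limit $\I$ and the bounds $\I\le J_\ell/\ell\le J_1$.

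\begin{lem}\label{lem:ends}
Fix $\vt$ and $k$. Let $\mathsf A_\ell$ and $\mathsf B_\ell$ be random records of length $k$ whose laws are absolutely continuous and do not depend on $\ell$. Suppose that $\mathsf A_\ell$, $D_{k,\ell-k}$ and $\mathsf B_\ell$ are independent. Then, as $\ell\to\infty$,
\[
s_\ell(\mathsf A_\ell\circ D_{k,\ell-k}\circ\mathsf B_\ell)-s_\ell(D_{0,\ell})=o_p(\sqrt\ell).
\]
\end{lem}

\begin{proof}
By Pythagoras' theorem,
\[
E_\vt\big|s_k(D_{0,k})+s_{\ell-2k}(D_{k,\ell-k})+s_k(D_{\ell-k,\ell})-s_\ell(D_{0,\ell})\big|^2=\tr(2J_k+J_{\ell-2k}-J_\ell)=o(\ell).
\]
Hence $s_\ell(D_{0,k}\circ D_{k,\ell-k}\circ D_{\ell-k,\ell})-s_{\ell-2k}(D_{k,\ell-k})=o_p(\sqrt\ell)$. The law of $(\mathsf A_\ell,D_{k,\ell-k},\mathsf B_\ell)$ has a density with respect to that of $(D_{0,k},D_{k,\ell-k},D_{\ell-k,\ell})$. This density is a fixed integrable function of the two outer components, so it is uniformly integrable in $\ell$. The last relation therefore remains true with $\mathsf A_\ell$ and $\mathsf B_\ell$ as the outer records. Subtracting the two relations proves the lemma.
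\end{proof}

\subsubsection{Positivity}

Let $\vt\in\V$. By Lemma \ref{lem:smooth} we can fix $\ell$ such that the map $\vt\mapsto(\lambda,G_\ell(\vt))$ has an invertible derivative $B$ at $\vt$. With $M=M_n$ put
\[
W_n=\Big(\big(N^\nu(n)-N^\nu(0)\big)_{\nu\ge2},\ \sum_{i\in\A_\ell}\big(Z_{t_{i+\ell}}-Z_{t_i}+\omega_M(i+\ell)-\omega_M(i)\big)^{\otimes2}\Big).
\]
This is a function of $U_1,\dots,U_n$. Its variance is $O(n)$, by \eqref{ql} and the argument for \eqref{cov}. By Lemma \ref{lem:smooth},
\[
n^{-1}E_\vt\big[W_n(\zeta_1+\dots+\zeta_n)^\top\big]=n^{-1}\p_\vt E_\vt W_n\to B.
\]
By Lemma \ref{lem:global}, $W_n$ agrees outside a negligible event with a function of $D_{0,n}$, and the moments of both grow polynomially in $n$. We may therefore replace $\zeta_1+\dots+\zeta_n$ by $s_n(D_{0,n})$ in this limit. The Cauchy--Schwarz inequality gives $|Bv|^2\le C\,\I(\vt)[v^{\otimes2}]$ for all $v$. Hence $\I(\vt)$ is positive definite.

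\subsubsection{Degeneracy}

Let $d=r=2$ and $\Sigma_{12}=0$. In this paragraph $s_\ell$, $J_\ell$ and $\I$ refer to the coordinate $\Sigma_{12}$ only. The function $s_\ell$ is odd in each of the two lists, because negating one list changes the sign of $\Sigma_{12}$.

Fix $\tau>0$, and let $D'_{i,i'}$ be the record whose second list is taken over $(t_i+\tau,t_{i'}+\tau)$. As $Z^1$ and $Z^2$ are independent, the primed and unprimed families have the same law. For large $k$, with probability close to one, $D'_{0,\ell}$ has the form considered in Lemma \ref{lem:ends}. That lemma and \eqref{four} give $s_\ell(D'_{0,\ell})-s_\ell(D_{0,\ell})=o(\sqrt\ell)$ in $L^2$.

Let $\ell$ be a multiple of $m$, and let $D_j$ and $D'_j$ be the successive records of length $m$. By Pythagoras' theorem, $E_\vt|s_\ell(D_{0,\ell})-\sum_js_m(D_j)|^2\le\ell(J_m/m-\I)$, and likewise with primes. Reflecting $Z^1$ on one block shows that the differences $s_m(D_j)-s_m(D'_j)$ are orthogonal. Letting $\ell\to\infty$, we get
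\[
m^{-1}E_\vt|s_m(D_{0,m})-s_m(D'_{0,m})|^2\le4(J_m/m-\I).
\]
On $\{t_m<\tau\}$, reflecting $Z^2$ on $(0,t_m)$ shows that the product of these two scores has mean zero. So the left side tends to $2J_m/m$ as $\tau\to\infty$. Letting $m\to\infty$ gives $\I=0$. \qed

\subsection{Proof of Theorem \ref{thm:lan}}

Theorem \ref{thm:info} and Assumption \ref{A4} show that $\Gamma$ is positive definite. For \eqref{lan} we may assume that $u_n\to u$. Let $\LR_n$ be the likelihood ratio of $\mathbf D_n$ between $\phi_0+A_n^{-1}u_n$ and $\phi_0$.

\subsubsection{A larger experiment}

Fix $\ell$, and suppose that we observe the records $D_i:=D_{i,i+\ell}$ of $Z$ separately for $i=0,\ell,2\ell,\dots$, the last one being cut off at $n$. They determine the states $X(i)$ at these indices, and they determine $\mathbf D_n$. Their likelihood ratio $\LR^\ell_n$ therefore satisfies $\LR_n=\E(\LR^\ell_n\mid\mathbf D_n)$.

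Given the earlier records, the law of $D_i$ depends only on $x=X(i)$. Let $p$ and $p'$ be its densities under the true parameter and under the alternative, and let $p^0$ be its density under $Q_{\vt(x)}$. By Lemma \ref{lem:dens}, the square root of the density of $D_{0,\ell}$ under $P_v$ is a smooth $L^2$-valued function of $v$, whose derivatives have polynomial growth in $x$. At $\ep=0$ it does not depend on $\beta$. By Girsanov's formula, the mixed derivative $\p_\ep\p_\beta$ of the density at $\ep=0$ is $p^0\,\p_\beta b^\top S^{-1}z(D)$. Here $z(D)=Z_{t_\ell}$ is the vector of the sums of the lists. Define $\sigma(D,x)$ by
\[
u^\top\sigma(D,x)=s_\ell(D;\vt(x))^\top\dot\vt(x)u+u_\beta^\top\p_\beta b(x,\theta_0)^\top S^{-1}(x,\alpha_0)\,z(D).
\]
The alternative shifts $\beta$ by $u_{n,\beta}/(\ep_n\sqrt n)$, which tends to zero. Taylor's formula therefore gives
\begin{equation}
\big\|2\sqrt n(\sqrt{p'}-\sqrt p)-u^\top\sigma(\cdot,x)\sqrt{p^0}\big\|_{L^2}+\big\|\sqrt p-\sqrt{p^0}\big\|_{L^2}\le o(1)(1+|x|)^C.
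\label{dqm}
\end{equation}
The two parts of $\sigma$ are orthogonal, since one is even and the other is odd. Let $\Gamma^{(\ell)}$ be $\Gamma$ with $\I$ replaced by $J_\ell/\ell$. Then $\Gamma^{(\ell)}\to\Gamma$ by dominated convergence.

Put $\eta_i=\sqrt{p'/p}\,(D_i)-1$ and $\E_i=\E(\cdot\mid\F_i)$. By \eqref{dqm} and \eqref{lln}, $4\sum_i\E_i\eta_i^2\to\Gamma^{(\ell)}[u^{\otimes2}]$ in probability. The $O(L)$ indices outside $\A_\ell$ make no contribution here or below.

Call $\psi(D,x)$ \emph{elementary} if it is a finite sum of products $f(x)\psi'(D)$, with $f\in C_c^\infty$ and $\psi'$ bounded and measurable. For vector-valued elementary $\psi$, \eqref{dqm} and \eqref{lln} give
\begin{equation}
\limsup_{n\to\infty}\sum_i\E\big|2\eta_i-n^{-1/2}u^\top\psi(D_i,X(i))\big|^2\le\frac{|u|^2}\ell\int E_{\vt(x)}\big|(\sigma-\psi)(D_{0,\ell},x)\big|^2\pi(dx).
\label{approx}
\end{equation}
The right side can be made arbitrarily small, so the $\eta_i$ satisfy the Lindeberg condition. Hence $\max_i|\eta_i|\to0$ and $\sum_i(\eta_i^2-\E_i\eta_i^2)\to0$ in probability. Also $2\E_i\eta_i=-\E_i\eta_i^2$. Expanding $2\sum_i\log(1+\eta_i)$ and using the martingale central limit theorem, we obtain
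\begin{equation}
\log\LR^\ell_n=\Xi^\ell_n-\tfrac12\Gamma^{(\ell)}[u^{\otimes2}]+o_p(1),\qquad\Xi^\ell_n:=2\sum_i(\eta_i-\E_i\eta_i)\cil N\big(0,\Gamma^{(\ell)}[u^{\otimes2}]\big).
\label{biglan}
\end{equation}

\subsubsection{Recovering the score from the data}

We claim that for each $\delta>0$ there are $\ell\ge1/\delta$ and random vectors $\tilde\Delta_n$, not depending on $(u_n)$, such that
\begin{equation}
\limsup_{n\to\infty}\E|\Xi^\ell_n-u^\top\tilde\Delta_n|^2\le C\delta|u|^2,
\label{recover}
\end{equation}
and such that $\tilde\Delta_n$ agrees with a function of $\mathbf D_n$ outside a negligible event. This function may depend on $\phi_0$.

Set $\sigma=0$ at the dummy symbol. We first check that, under $Q_{\vt(x)}$ and as $\ell\to\infty$,
\begin{equation}
\sigma(\hat D_{0,\ell},x)-\sigma(D_{0,\ell},x)=o_p(\sqrt\ell).
\label{stable}
\end{equation}
By \eqref{tails} it is enough to prove this for the version of $\hat D_{0,\ell}$ with a fixed finite $M$. With $k=M^5$ and $\ell>2k$, that version equals $\mathsf A_\ell\circ D_{k,\ell-k}\circ\mathsf B_\ell$. Here $\mathsf A_\ell$ is a fixed function of $U_{-k+1},\dots,U_k$, and $\mathsf B_\ell$ is a fixed function of $U_{\ell-k+1},\dots,U_{\ell+k}$. Given the clocks, each of them is selected from countably many non-degenerate Gaussian vectors, so its law is absolutely continuous. Lemma \ref{lem:ends} thus covers the first part of $\sigma$. For the second part, $z(\hat D_{0,\ell})-z(D_{0,\ell})=\omega_M(\ell)-\omega_M(0)=O_p(1)$. This proves \eqref{stable}.

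Truncate each coordinate of $\sigma$ at $\pm K\sqrt\ell$, and call the result $\psi$. By \eqref{four}, the first quantity in
\begin{equation}
\frac1\ell\int E_{\vt(x)}\big|(\sigma-\psi)(D_{0,\ell},x)\big|^2\pi(dx),\qquad\frac1\ell\int E_{\vt(x)}\big|\psi(\hat D_{0,\ell},x)-\psi(D_{0,\ell},x)\big|^2\pi(dx)
\label{two}
\end{equation}
is at most $C/K^2$ for all $\ell$. For fixed $K$, the second tends to zero as $\ell\to\infty$, by \eqref{stable} and bounded convergence. Choose $K$ and then $\ell$ so that both are less than $\delta$. Now approximate $\psi$ in $L^2$ of the measure $\pi(dx)\{Q_{\vt(x)}(D_{0,\ell}\in\cdot)+Q_{\vt(x)}(\hat D_{0,\ell}\in\cdot)\}$. In this way we may take $\psi$ to be elementary, with the same uniform bound and with both quantities in \eqref{two} still less than $\delta$.

The functions $\mu(x)=E_{\vt(x)}\psi(D_{0,\ell},x)$ and $\hat\mu(x)=E_{\vt(x)}\psi(\hat D_{0,\ell},x)$ are tempered by Lemma \ref{lem:smooth}. Apply Lemma \ref{lem:sum} to each coordinate of
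\[
\Phi=\big\{\psi(\hat D_{0,\ell},\hat X(0))-\hat\mu(\hat X(0))\big\}-\big\{\psi(D_{0,\ell},X(0))-\mu(X(0))\big\},
\]
and let $\varrho_n$ be the function it provides. The lags $0$ and $\pm\ell$ contribute at most $3\delta$ to $\pi(V)/\ell$. For the other lags we argue as for \eqref{cov}, using \eqref{tails} and the bound $K\sqrt\ell$. They contribute at most $CK^2e^{-c\ell^{1/40}}$, where $c$ and $C$ depend on neither $\ell$ nor $\psi$. This is less than $\delta$ if $\ell$ was chosen large enough.

Finally, $\E_i\psi(D_i,X(i))=(\mu+\varrho'_n)(X(i))$, where $\varrho'_n$ and $\p_x\varrho'_n$ are $O^*(\ep_n)$ by \eqref{C1}. So $\varrho'_n(X(i))=\varrho'_n(\hat X(i))+O^*(h_0)$. Put
\[
\tilde\Delta_n=\frac1{\sqrt n}\sum_{i\in\A_\ell}\Big\{\psi(\hat D_{i,i+\ell},\hat X(i))-(\hat\mu+\varrho_n+\varrho'_n)(\hat X(i))\Big\}.
\]
By Lemma \ref{lem:global}, this is a function of $\mathbf D_n$ outside a negligible event. Its mean squared distance from the martingale $n^{-1/2}\sum_i\{\psi(D_i,X(i))-\E_i\psi(D_i,X(i))\}$ is asymptotically at most $C\delta$. Together with \eqref{approx}, this proves \eqref{recover}.

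\subsubsection{Local asymptotic normality}

Replace $\tilde\Delta_n$ by the function of $\mathbf D_n$ with which it agrees. Write $\approx$ when a difference tends to zero in probability as first $n\to\infty$ and then $\delta\to0$. By \eqref{biglan} and \eqref{recover},
\[
\LR^\ell_n\approx H_n:=\exp\big(u^\top\tilde\Delta_n-\tfrac12\Gamma[u^{\otimes2}]\big).
\]
Since $H_n$ is a function of $\mathbf D_n$, for every $R>0$ we have
\[
\E|\LR_n-\LR^\ell_n|\le2\,\E|\LR^\ell_n-H_n\wedge R|\le2\big\{1-\E(\LR^\ell_n\wedge R)\big\}+2\,\E|\LR^\ell_n\wedge R-H_n\wedge R|.
\]
In the iterated limit the last term vanishes, and $\LR^\ell_n$ tends in law to a log-normal variable of mean one. Letting $R\to\infty$ gives $\LR_n\approx\LR^\ell_n$. As the limit law has no mass at zero,
\begin{equation}
\log\LR_n\approx\log\LR^\ell_n\approx u^\top\tilde\Delta_n-\tfrac12\Gamma[u^{\otimes2}].
\label{final}
\end{equation}
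Define the $j$th coordinate of $\Delta_n$ as $\mathbb L_n(\phi_0+A_n^{-1}\mathbf e_j)-\mathbb L_n(\phi_0)+\Gamma_{jj}/2$, where $\mathbf e_j$ is the $j$th unit vector. Then \eqref{final} for $u=\mathbf e_j$ gives $\Delta_n\approx\tilde\Delta_n$. Since $\Delta_n$ and $\LR_n$ do not depend on $\delta$, \eqref{final} yields \eqref{lan}. By \eqref{biglan} and the Cram\'er--Wold device, $\Delta_n\cil N(0,\Gamma)$.

\subsubsection{The efficient estimator}

Round $(\log\tilde h,\tilde\lambda,\tilde\alpha)$ to the lattice of mesh $n^{-1/2}$, and let $\bar h$ be the resulting time scale. Then round $\tilde\beta$ to the lattice of mesh $(n\bar h)^{-1/2}$. Call the rounded vector $\bar\phi$. Let $\mathsf q_n$ be the quadratic polynomial that interpolates $u\mapsto\mathbb L_n(\bar\phi+A_n(\bar h)^{-1}u)$ at the points $0$, $\mathbf e_j$ and $\mathbf e_j+\mathbf e_k$ for $j\le k$. Put
\[
\hat\phi_n=\bar\phi+A_n(\bar h)^{-1}\mathop{\rm argmax}\mathsf q_n,
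\]
with an arbitrary value if this is not defined.

By Theorem \ref{thm:step}, $\bar u_n=A_n(\bar\phi-\phi_0)$ is tight and $A_nA_n(\bar h)^{-1}$ tends to the identity. In each ball, $\bar u_n$ has a bounded number of possible values. So \eqref{lan} can be applied at the random interpolation points. Up to its constant term, $\mathsf q_n(u)$ equals $(\bar u_n+u)^\top\Delta_n-\frac12\Gamma[(\bar u_n+u)^{\otimes2}]$, with an error $o_p(1)$ in each coefficient. Its maximizer is $\Gamma^{-1}\Delta_n-\bar u_n+o_p(1)$, which proves (2). \qed

\appendix

\section{Smoothness of the sampled law}

We prove Lemma \ref{lem:dens}. For $y\in\R^d$ and $\delta\in\R$, let $\xi$ solve
\[
d\xi_s=a(y+\delta\xi_s,\alpha)\,dw_s+\delta\,b(y+\delta\xi_s,\theta)\,ds,\qquad\xi_0=0.
\]
By Assumption \ref{A1}, $\xi_1$ is smooth in $(y,\delta,\theta)$ and has a positive smooth density $f(z;y,\delta,\theta)$. The inequalities of Burkholder and Gronwall bound each Malliavin--Sobolev norm of $\xi_1$ and of its parameter derivatives by $Ce^{C\delta^2}(1+|y|)^C$. By uniform ellipticity, the moments of the inverse Malliavin matrix obey a bound of the same form.

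For any derivative $\p^k$ in $(z,y,\delta,\theta)$, integration by parts \cite[Proposition 2.1.4]{Nua} gives $\p^kf/f=\E(H_k\mid\xi_1=z)$, with a weight $H_k$ whose moments are bounded by polynomials in those norms. This is the representation used for the score in \cite{Gob01}. Hence
\begin{equation}
\int\big|\p^kf/f\big|^qf\,dz\le Ce^{C\delta^2}(1+|y|)^C.
\label{onestep}
\end{equation}

Condition on the clocks. Consider successive ticks at distance $s$, and let $z_0$ be the value at the first of them of the solution of \eqref{resc}. The increment between them has density
\[
(\kappa s)^{-d/2}f\big(z/\sqrt{\kappa s};\ x+\ep z_0,\ \ep\sqrt{\kappa s},\ \theta\big).
\]
Take as reference measure the law of the clocks with unit rates, times Lebesgue measure for the increments. Then $p_v$ is the product of these factors and of $\prod_{\nu\ge2}\lambda_\nu^{N^\nu(K)}e^{-(\lambda_\nu-1)t_K}$.

By the chain rule, $\p^k_vp_v/p_v$ is a polynomial of bounded degree in the ratios $\p^jf/f$, the normalized increments $z/\sqrt{\kappa s}$, the values $z_0$ and $\sqrt s$, and $t_K$ and $N^\nu(K)$. No negative power of $s$ occurs, and the number of terms is polynomial in the number of ticks. Given the clocks, the inequalities of Burkholder and Gronwall give
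\[
E_v\sup_{t\le t_K}|Z_t|^q\le Ce^{C\ep^2t_K}(1+t_K)^q(1+|x|)^q.
\]
Now use H\"older's inequality and \eqref{onestep}, and average over the clocks. Since $\E e^{C\ep^2t_K}$ is bounded when $K\ep^2\le c$, this gives the stated bound.

These bounds and Sobolev's inequality in $v$ justify differentiation under the integral sign. For a function of the units, the ratio $\p_v^kp_v/p_v$ is therefore replaced by its conditional expectation, and Jensen's inequality completes the proof. \qed

\end{document}
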